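# Sharp Logarithmic Rates for Causal Discovery under Gaussian Heteroscedastic Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic noise models (HNMs) let the noise variance of a variable depend on its causes. Several conditions are known under which their causal order is identifiable. We determine how much data identification takes in the worst case. We consider Gaussian HNMs with uniformly Lipschitz mechanisms and log-variances in a bounded range $[-\Delta,\Delta]$. The signal is a margin $\beta$: the smallest distance of an edge in the transitive reduction from being linear and homoscedastic.

We first prove a stability theorem that needs neither sparsity nor faithfulness and does not depend on the number $N$ of variables. If a Gaussian HNM with the same variance floor and a wrong order lies within total variation $\varepsilon$ of the truth, then $\beta\lesssim\Delta/\sqrt{\log(1/\varepsilon)}+\varepsilon^{c}$. A six-variable example shows that the logarithmic term is sharp. For bounded in-degree and first moments, $N\ge6$ and small $\beta$, we then show that the minimax sample size for finding a causal order is
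$$\exp\!\big(\Theta(\Delta^2/\beta^2+\log(1/\beta))\big)\log N .$$
An algorithm that is polynomial in $N$ and in the sample size attains this rate. In this class, any fixed amount of heteroscedasticity therefore turns a cost polynomial in $1/\beta$ into an exponential one.

## Introduction

Learning a causal directed acyclic graph (DAG) from observations requires restrictions on the structural equation model (SEM). One popular restriction is that all noises have the same variance. It leads to polynomial-time algorithms with finite-sample guarantees (Gao, Ding, and Aragam 2020), but real noise levels differ between variables and between observations.

Heteroscedastic noise models allow both kinds of variation. Yin et al. (2024) give sufficient conditions for identifying a multivariate Gaussian HNM and fit it by continuous optimization. They also observe that the added freedom makes learning markedly harder. An identifiability theorem cannot say whether some of this difficulty is intrinsic. It shows that a wrong order never fits exactly, and leaves open how well a wrong order can fit.

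We show that the fit can be exponentially good, and we find the exponent up to a constant factor. In the worst case, all evidence for the causal direction lies about $\Delta/\beta$ standard deviations out in the tails. The effect does not occur with two variables, so the bivariate theory does not reveal it.

**Main Contributions:** All results concern Gaussian noise and a true model with Lipschitz mechanisms and log-variances in a bounded range $[-\Delta,\Delta]$.

1. We prove a dimension-free logarithmic stability bound against all HNMs with the same variance floor, and show that it is sharp (Theorems 1 and 2).
2. We show that a polynomial bound holds instead when there are two variables, or a fixed number of variables with constant variances. Here both models are assumed regular (Proposition 1).
3. For bounded in-degree and first moments, we determine the exponent of the minimax sample size up to constants (Theorem 3). A two-phase algorithm attains it using only histograms and linear programs (Theorem 4). Out-degrees are unrestricted, and faithfulness is not assumed.

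## Related works

Khemakhem et al. (2021) and Immer et al. (2023) study when a bivariate HNM can be reversed. Yin et al. (2024), Chikahara (2026) and Xia et al. (2026) give multivariate sufficient conditions, building on the conditioning argument of Peters et al. (2014). For additive Gaussian models with constant variances, Rothenhäusler, Ernest, and Bühlmann (2018) describe the equivalence class through reversals of linear edges. Our margin measures the distance from such a reversible edge.

Several algorithms order the variables of an HNM one at a time. Duong and Nguyen (2023) test normality, and Lin et al. (2025) test the skewness of the score. Both assume that their criterion fails at every wrong node. Xia et al. (2026) prove consistency of a quantile method under sparse basis expansions. Minimax rates are known for linear Gaussian models with equal variances (Gao, Tai, and Aragam 2022). We know of no earlier minimax rate for HNMs. Table 1 summarizes these results.

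| Work | Variables | Noise variance | Guarantee |
|---|---|---|---|
| Khemakhem et al.; Immer et al. | Two | Varying | Identifiability |
| Yin et al.; Chikahara | Many | Varying | Identifiability |
| Duong and Nguyen; Lin et al. | Many | Varying | Population correctness |
| Xia et al. | Many | Varying | Consistency |
| Gao, Ding, and Aragam | Many | Equal on average | Sample upper bound |
| This paper | Many | Varying | Matching sample exponents |

*Table 1: Guarantees for nonlinear SEMs, each under its own assumptions.*

Our analytic argument follows the strategy of Sapogov's (1951) stability theorem for Cramér's decomposition of the normal law. One truncates, continues a transform into the complex plane, and bounds the real part of its logarithm (see Linnik and Ostrovskii 1977). Here the strategy is applied to a conditional moment generating function in two complex variables. Our lower bound uses a product interaction of the kind found in distributions with normal conditionals (Gelman and Meng 1991; Arnold, Castillo, and Sarabia 2001).

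## Background and formulation

### Preliminaries

**Graphs:** Let $\mathcal G$ be a DAG on $\{1,\dots,N\}$, and let $\pi_n$ be the parent set of $n$. A *causal order* lists every parent before its children. A set is *ancestral* if it contains the parents of its members. An edge $j\to n$ is a *Hasse edge* if there is no longer directed path from $j$ to $n$. The Hasse edges form the transitive reduction and determine the causal orders.

**Constants:** Fix an integer $L\ge4$ and let $0\le\Delta\le L$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $L$ and may change between occurrences. We write $\mathrm{TV}$ for total variation distance.

### Problem statement

**Definition 1** (Gaussian HNM). An HNM with DAG $\mathcal G$ is a system
$$X_n=f_n(X_{\pi_n})+\sigma_n(X_{\pi_n})E_n,\qquad n=1,\dots,N,$$
where $f_n$ and $\sigma_n>0$ are measurable and the $E_n$ are independent standard normal variables.

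We use the same letter for a model and its law. We need two assumptions.

- **(A1)** For every $n$, $|\log\sigma_n^2|\le\Delta$, and $f_n,\sigma_n$ are $L$-Lipschitz in each argument.
- **(A2)** For every $n$, $|\pi_n|\le L$ and $\mathbb E|X_n|\le L$.

The parameter $\Delta$ bounds the variation of the noise across both variables and observations. The case $\Delta=0$ is the equal-variance model.

**Definition 2** (Margin). For a Hasse edge $j\to n$, let $B=(\pi_j\cup\pi_n)\setminus\{j\}$ and
$$\beta(j\to n)^2=\mathbb E\Big[\min_{u,v,w\in\mathbb R}\mathbb E\big[(f_n-u-vX_j)^2+(\sigma_n-w)^2\,\big|\,X_B\big]\Big].$$
The margin $\beta(P)$ is the minimum over all Hasse edges, and is infinite if there are none.

Thus $\beta(j\to n)$ is the root mean square Wasserstein distance from the mechanism of $X_n$ to the nearest Gaussian mechanism that is linear and homoscedastic in $X_j$.

**Why this margin:** Suppose that (A1) holds and $\beta(j\to n)=0$. Some causal order places $j$ immediately before $n$. Given their predecessors, $X_j$ and $X_n$ are jointly Gaussian, with regression slope at most $L$ in absolute value. Exchanging them gives an HNM with the same law and with variances still bounded away from zero. So a positive margin is necessary for identifying the order among such models. Theorem 1, with $L$ and $\Delta$ enlarged and $\varepsilon\to0$, shows that it is also sufficient.

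### Stability of the identifiable HNM

**Theorem 1** (Stability). *Let $P$ satisfy (A1). Let $Q$ be any HNM on the same variables whose noise variances are at least $e^{-\Delta}$. Suppose that some causal order of $Q$ is not a causal order of $P$. If $\mathrm{TV}(P,Q)\le\varepsilon$ with $0<\varepsilon<1$, then*
$$\beta(P)\le\frac{C\Delta}{\sqrt{\log(1/\varepsilon)}}+C\varepsilon^{c}.\tag{1}$$

**Theorem 2** (Sharpness). *For every $0<\Delta\le L$ and $R\ge2$, there are HNMs $P,P'$ on six variables that satisfy (A1) and (A2), have no common causal order, and obey*
$$\beta(P)=\beta(P')\ge c\Delta/R,\qquad \mathrm{TV}(P,P')\le12e^{-R^2/4}.$$

All proofs are in the appendices. In the models of Theorem 2, every mean is nonlinear in each parent, and every nonconstant scale function is piecewise smooth with kinks. These are the features from which Yin et al. derive identifiability.

**Comparison with bivariate and additive noise models:** For fixed $N$, the logarithm requires both a parent-dependent variance and more than two variables.

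**Proposition 1.** *In Theorem 1, assume that both $P$ and $Q$ satisfy (A1) and (A2). If $N=2$, or if every $\sigma_n$ in $P$ is constant, then $\beta(P)\le C\varepsilon^c$. Here $C$ and $c$ depend on $L$ and $N$.*

### Minimax sample size

Let $M^*(N,\Delta,\beta)$ be the least number of independent observations from which some estimator finds a causal order with probability at least $2/3$, for every HNM satisfying (A1), (A2) and $\beta(P)\ge\beta$.

**Theorem 3** (Minimax rate). *For $N\ge6$, $0\le\Delta\le L$ and $0<\beta\le c$,*
$$\beta^{-c}\,e^{c\Delta^2/\beta^2}\log N\;\le\;M^*(N,\Delta,\beta)\;\le\;\beta^{-C}\,e^{C\Delta^2/\beta^2}\log N .$$

Hence $M^*/\log N$ is polynomial in $1/\beta$ exactly when $\Delta=O(\beta\sqrt{\log(1/\beta)})$. For fixed $\Delta>0$ and large $M/\log N$, the smallest margin that $M$ observations can handle has order
$$\frac{\Delta}{\sqrt{\log(M/\log N)}} .$$
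The lower bound holds for every estimator, including exact maximum likelihood. It also holds for estimating the DAG, since the DAG yields a causal order.

## Two-phase learning algorithm

A sink contains an independent additive Gaussian component of variance $e^{-\Delta}$. This remains true when other variables are discarded, so it can be tested on low-dimensional marginals even when the graph has hubs. We use this test in the sink-removal scheme of Peters et al. (2014).

Fix an integer $k$. Let $\mathcal I$ partition $\mathbb R$ into the $2k^2$ intervals of length $1/k$ that make up $[-k,k)$, and one unbounded remainder. Let $\mathcal Z=k^{-1}\mathbb Z\cap[-k,k]$. For $j\notin D$, $I\in\mathcal I$ and a cell $a\in\mathcal I^D$, let $\hat P(I,a)$ be the observed frequency of $\{X_j\in I,X_D\in a\}$. Let $\hat P(a)$ be that of $\{X_D\in a\}$.

**Phase I (order):** Define
$$\hat\Gamma(j,D)=\min_{\nu}\sum_{I,a}\Big|\hat P(I,a)-\hat P(a)\sum_{z\in\mathcal Z}\nu_a(z)\,\mathcal N(z,e^{-\Delta})(I)\Big|,$$
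where each $\nu_a$ is a probability vector. Start with $S=\{1,\dots,N\}$. Repeatedly remove a node $j\in S$ that minimizes
$$\max\{\hat\Gamma(j,D):D\subseteq S\setminus\{j\},\ |D|\le2L\}.$$
Return the nodes in reverse order of removal.

**Phase II (parents):** For $B\subseteq D$, let $a_B$ be the projection of the cell $a$, and define
$$\hat\Theta(j,B,D)=\min_\mu\sum_{I,a}\big|\hat P(I,a)-\hat P(a)\,\mu_{a_B}(I)\big|,$$
where each $\mu_{a_B}$ is a probability vector on $\mathcal I$. A set $B$ of at most $L$ predecessors of $j$ *passes* if $\hat\Theta(j,B,D)\le k^{-1/2}$ for every set $D\supseteq B$ of at most $2L$ predecessors. Return a smallest passing set as the parents of $j$.

The margin does not constrain edges outside the transitive reduction, so Phase II needs its own signal condition. For $0<\alpha\le1$, call $P$ *$\alpha$-minimal* if
$$\mathbb E\,\mathrm{TV}\big(\mathcal N(f_j,\sigma_j^2),\mu(X_B)\big)\ge\alpha$$
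for every $j$, every set $B\not\supseteq\pi_j$ of at most $L$ nondescendants of $j$, and every Markov kernel $\mu$.

**Theorem 4** (Recovery). *Let $P$ satisfy (A1), (A2) and $\beta(P)\ge\beta$, and let $0<\beta,\delta\le1/2$. Suppose that*
$$k\ge\beta^{-C}e^{C\Delta^2/\beta^2},\qquad M\ge k^C\log(N/\delta).$$
*With probability at least $1-\delta$ over $M$ observations, Phase I returns a causal order. If $P$ is also $\alpha$-minimal and $k\ge C/\alpha^2$, then on the same event Phase II returns $\mathcal G$.*

**Complexity analysis:** There are $N^{O(L)}$ statistics, and each is a linear program of size $k^{O(L)}$. The total time is $(Nk)^{O(L)}M$.

## Conclusion

For Gaussian HNMs with Lipschitz mechanisms and bounded log-variances, identifiability of the causal order is logarithmically stable, uniformly in the dimension, and no better. Under bounded in-degree and first moments, heteroscedasticity costs a factor $\exp(\Theta(\Delta^2/\beta^2))$ in the minimax sample size, up to powers of $\beta$. Polynomial guarantees at a fixed level of heteroscedasticity must therefore rest on assumptions beyond this margin.

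## A. Stability of the multivariate HNM

The proof of Theorem 1 has two parts. We first show that a cause–effect pair with a large margin is far from every pair whose first coordinate has an independent Gaussian component. We then reduce the multivariate statement to this one.

Let $\mathcal D$ be the set of laws of pairs $(Z+e^{-\Delta/2}G,\,Y')$, where $G$ is standard normal and independent of $(Z,Y')$. We use three standard facts.

- **(F1)** For normal laws with variances at least $e^{-L}$, $\mathrm{TV}(\mathcal N(\mu,\sigma^2),\mathcal N(\mu',\sigma'^2))\le C(|\mu-\mu'|+|\sigma-\sigma'|)$.
- **(F2)** There is an absolute $\omega>0$ with the following property. If $g$ is entire, $|g|\le m_1\le1$ on $[-R,R]$, and $|g|\le m_2$ on $|t|\le2R$ with $m_2\ge1$, then $|g|\le m_1^\omega m_2$ on $|t|\le R$. This is the two-constants theorem on a slit disc (Ransford 1995).
- **(F3)** If $g(z)=\sum_{m\ge1}g_mz^m$ is entire and $\operatorname{Re}g\le\Lambda$ on $|z|\le\rho$, then $|g_m|\rho^m\le2\Lambda$ for all $m$. This is Carathéodory's inequality.

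**Lemma 1.** *Let $X\to Y$ be a two-variable HNM satisfying (A1). If its law is within total variation $\varepsilon\in(0,1)$ of a member of $\mathcal D$, then its margin satisfies (1).*

*Proof.* Standardize $X$ to $T\sim\mathcal N(0,1)$ and shift $Y$. Then $Y\mid T=x$ has law $\mathcal N(f(x),v(x))$, where $f(0)=0$, the functions $f$ and $\sqrt v$ are $C$-Lipschitz, and $|\log v|\le\Delta$. The nearby pair becomes $(Z+sG,Y')$ with $e^{-2\Delta}\le s^2\le1$. Put $\tau=s^{-2}-1$, so that $0\le\tau\le C\Delta$.

Set $K=\sqrt{\log(1/\varepsilon)}$ and $R=\gamma K$, where $\gamma$ is a small constant. The margin is always at most $C$, so we may assume that $K$ is large in terms of $L$ and $\gamma$.

Call a quantity *moderate* if its modulus is at most $e^{C\gamma K^2}$, and *negligible* if its modulus is at most $e^{(C\gamma-c)K^2}$. In these two definitions, $C$ and $c$ do not depend on $\gamma$. A moderate multiple of a negligible quantity is negligible. Only finitely many such bounds occur below. We choose $\gamma$ so small that every negligible quantity is at most $\eta=\varepsilon^c\le1/2$.

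*Step 1: an entire extension of conditional expectation.* Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and let $\varphi=\varphi_1$. For bounded measurable $\psi:\mathbb R\to\mathbb C$, define
$$A\psi(t)=\frac{\mathbb E[\psi(Y')\varphi_s(t-Z)]}{\varphi(t)},\qquad A_0\psi(x)=\mathbb E[\psi(Y)\mid T=x].$$
The function $A\psi$ is entire. For $t=x+\mathrm iy$, we have $|\varphi_s(t-Z)|=e^{y^2/(2s^2)}\varphi_s(x-Z)$. Hence
$$|A\psi(t)|\le e^{\tau y^2/2}A|\psi|(x)\le Ce^{C|t|^2}\|\psi\|_\infty.\tag{2}$$

On the real line, $\varphi\cdot(A\psi-A_0\psi)$ has $L^1$ norm at most $2\varepsilon\|\psi\|_\infty$. It is also $C\|\psi\|_\infty$-Lipschitz, by (F1) and the boundedness of $\varphi_s'$. Therefore
$$\varphi(x)\,|A\psi(x)-A_0\psi(x)|\le C\sqrt\varepsilon\,\|\psi\|_\infty.\tag{3}$$

Let $\chi(w)=\mathbf 1\{|w|\le K\}$, and define the entire functions
$$\Phi(t,\xi)=A(e^{\xi w}\chi)(t),\qquad F=A(w\chi),\qquad V=A(w^2\chi)-F^2.$$
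They are real for real arguments. By (2), they and $\partial_\xi\Phi$ are moderate for $|t|\le2R$ and $|\xi|\le R$.

*Step 2: an approximate differential equation.* For real $|x|\le R$, we have $|f(x)|\le CR\le K/2$, so $\Pr(|Y|>K\mid T=x)\le2e^{-cK^2}$. By Cauchy–Schwarz,
$$\mathbb E\big[|Y|^me^{R|Y|}\mathbf 1\{|Y|>K\}\mid T=x\big]$$
is negligible for $m\le2$. Together with (3), this shows that
$$F-f,\qquad V-v,\qquad \Phi-e^{\xi f+\xi^2v/2},\qquad \partial_\xi\big(\Phi-e^{\xi f+\xi^2v/2}\big)$$
are negligible for $x\in[-R,R]$ and $|\xi|\le R$. Hence so are
$$H=\partial_\xi\Phi-(F+\xi V)\Phi\qquad\text{and}\qquad\Phi(\cdot,0)-1.$$
Both functions are entire in $t$ and moderate on $|t|\le2R$. By (F2), they are negligible for all complex $|t|\le R$ and $|\xi|\le R$.

*Step 3: solving the equation.* Fix $|t|\le R$, and put $g(\xi)=\xi F(t)+\xi^2V(t)/2$. Choose $\Lambda=C\gamma K^2$ such that $2|\Phi|\le e^\Lambda$ for all $|t|,|\xi|\le R$. Let $\rho$ be the largest number in $(0,R]$ with
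$$\rho|F(t)|+\rho^2|V(t)|/2\le5\Lambda.$$
Since $\partial_\xi(\Phi e^{-g})=He^{-g}$, for $|\xi|\le\rho$ we have
$$|\Phi e^{-g}-1|\le|\Phi(t,0)-1|+Re^{5\Lambda}\sup|H|.$$
The right side is negligible. Thus $|e^g|\le2|\Phi|$, and $\operatorname{Re}g\le\Lambda$ on $|\xi|\le\rho$. Now (F3) gives $\rho|F(t)|+\rho^2|V(t)|/2\le4\Lambda$. Maximality forces $\rho=R$. We conclude that
$$\big|\Phi(t,\xi)\,e^{-\xi F(t)-\xi^2V(t)/2}-1\big|\le\eta\qquad(|t|,|\xi|\le R).\tag{4}$$

*Step 4: the variance.* For real $\xi$, the function $e^{\xi w}\chi$ is nonnegative, so (2) gives $|\Phi(t,\xi)|\le e^{\tau R^2/2}\Phi(x,\xi)$. Take logarithms, apply (4) to both sides, and use $\xi=\pm R$. With $\Delta'=\Delta+\eta$, this yields
$$\frac{|\operatorname{Re}F(t)-F(x)|}{R}+\frac{\operatorname{Re}V(t)-V(x)}2\le C\Delta'\qquad(|t|\le R,\ x=\operatorname{Re}t).\tag{5}$$
On $[-R,R]$ we have $|V(x)-V(0)|\le C\Delta'$, because $|\log v|\le\Delta$. So (5) implies $\operatorname{Re}(V(t)-V(0))\le C\Delta'$ on the whole disc. Summing the bounds of (F3) gives
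$$|V(t)-V(0)|\le C\Delta'|t|/R\qquad(|t|\le R/2).\tag{6}$$

*Step 5: the mean.* Let $u(x,y)=\operatorname{Re}F(x+\mathrm iy)$. By (5) and (6), $|u(x,y)-u(x,0)|\le C\Delta'R$ on the disc of radius $R/2$.

Fix a real $|x_0|\le R/4$. Let $\zeta$ be a smooth probability density that is radial about $(x_0,0)$, is supported within distance $R/4$, and has $\iint|\zeta_{yy}|\le C/R^2$. The function $u_{yy}$ is harmonic, and $\int\zeta_{yy}\,dy=0$. The mean value property and integration by parts give
$$-F''(x_0)=u_{yy}(x_0,0)=\iint u_{yy}\,\zeta=\iint\big(u(x,y)-u(x,0)\big)\zeta_{yy}.$$
Hence $|F''(x_0)|\le C\Delta'/R$.

For $|x|\le R/4$ we have now shown that
$$|f(x)-F(0)-F'(0)x|+\big|\sqrt{v(x)}-\sqrt{v(0)}\big|\le\frac{C\Delta'(1+x^2)}R+C\eta.$$
Taking $x=0$ and $x=1$ bounds $F(0)$ and $F'(0)$ by $C$. The left side is therefore at most $C(1+|x|)$ on all of $\mathbb R$. Its $L^2(\varphi)$ norm is at most $C\Delta'/R+C\eta+Ce^{-cR^2}$. Since $R=\gamma K$, this proves (1). ∎

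For a Hasse edge $j\to n$, take $B$ as in Definition 2. Let $P_x$ be the law of $(X_j,X_n)$ given $X_B=x$, and put $d(x)=\inf_{Q\in\mathcal D}\mathrm{TV}(P_x,Q)$.

**Lemma 2.** *Under (A1), if $\mathbb E\,d(X_B)\le\varepsilon$ with $0<\varepsilon<1$, then $\beta(j\to n)$ satisfies (1).*

*Proof.* Because the edge is a Hasse edge, $B$ contains no descendant of $j$. Thus $(E_j,E_n)$ is independent of $X_B$, and $P_x$ is a two-variable HNM satisfying (A1). By (F1), $d$ is continuous. By definition, $\beta(j\to n)^2=\mathbb E\,\beta(P_{X_B})^2$.

Markov's inequality gives $d(X_B)<\sqrt\varepsilon$ outside an event of probability at most $\sqrt\varepsilon$. Use Lemma 1 outside that event, and the bound $\beta(P_x)\le C$ on it. ∎

**Lemma 3.** *Let $S$ be an ancestral set of an HNM whose noise variances are at least $e^{-\Delta}$, and let $j\in S$.*

*(a) If $j$ has no child in $S$, then on an enlarged probability space $X_j=Z+e^{-\Delta/2}G$, with $G$ standard normal and independent of $(Z,X_{S\setminus\{j\}})$.*

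*(b) Otherwise, there is a Hasse edge $j\to n$ with $B\cup\{n\}\subseteq S\setminus\{j\}$.*

*Proof.* For (a), $E_j$ is independent of $X_{S\setminus\{j\}}$. Write $\sigma_jE_j$ as $(\sigma_j^2-e^{-\Delta})^{1/2}E'+e^{-\Delta/2}G$, with fresh independent standard normal variables $E'$ and $G$.

For (b), let $n$ be the first child of $j$ in $S$ along a causal order. A longer path from $j$ to $n$ would begin with an earlier child in $S$. The inclusion holds because $S$ is ancestral. ∎

**Proof of Theorem 1.** Take a causal order of $Q$ that is not causal for $P$. Consider its longest prefix that is not ancestral for $P$. Let $j$ be the next node, and let $S$ be the prefix ending at $j$. Then $S$ is ancestral for both models, and $j$ has a child in $S$ under $P$ but not under $Q$.

Take the Hasse edge $j\to n$ of $P$ from Lemma 3(b). By Lemma 3(a) applied to $Q$, the conditional law $Q_x$ of $(X_j,X_n)$ given $X_B=x$ can be chosen in $\mathcal D$. The triangle inequality gives
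$$\mathbb E_P\,d(X_B)\le\mathbb E_P\,\mathrm{TV}(P_{X_B},Q_{X_B})\le2\varepsilon.$$
For $\varepsilon<1/4$, apply Lemma 2. For larger $\varepsilon$, use $\beta(P)\le C$. ∎

## B. Lower bounds

### Proof of Theorem 2

Replacing $\Delta$ by $\min(\Delta,1)\ge\Delta/L$, we may assume $\Delta\le1$. Let $[z]$ denote $z$ clipped to $[-R,R]$. Put
$$b=\sqrt{\Delta/8},\qquad r(z)=b\,(1+[z]/R).$$
Abbreviate $T=X_2-\sin X_1$ and $U=X_4-\sin X_3$. Define $P$ by
$$\begin{aligned}
X_1&=E_1,\\
X_2&=\sin X_1+E_2,\\
X_3&=b[T]+\sqrt{1+r(T)^2}\,E_3,\\
X_4&=\sin X_3+E_4,\\
X_5&=r(U)[X_1]+\sqrt{1-r(U)^2}\,E_5,\\
X_6&=\sin X_5+\frac{r(T)\,[X_3-bT]}{1+r(T)^2}+\frac{E_6}{\sqrt{1+r(T)^2}}.
\end{aligned}$$
Let $P'$ be the same model with $(X_1,X_2)$ and $(X_5,X_6)$ exchanged. The only causal order of $P$ is $(1,2,3,4,5,6)$, and that of $P'$ is $(5,6,3,4,1,2)$.

**Assumptions:** Since $r^2\le\Delta/2\le1/2$, we have $|\log(1\pm r^2)|\le\Delta$. The function $r$ is $(b/R)$-Lipschitz, and the clipped factors are at most $R$ in absolute value. So all mechanisms are $4$-Lipschitz in each argument. In-degrees and first absolute moments are at most $4$.

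**Margin:** The Hasse edges are $n\to n+1$. For $n=1,3,5$, the child's mean is $\sin X_n$ plus a function of $X_B$. Given $X_B$, the variable $X_n$ is normal with variance in $[1/2,3/2]$. The $L^2$ distance of $\sin$ from the affine functions under such a law is positive and continuous in the parameters. It is also periodic in the mean, so it is at least $c$.

For $n=2,4$, the child's scale is $\sqrt{1\pm r(E_n)^2}$. This is monotone in $E_n$, with slope at least $cb^2/R$ in absolute value on $[-1,1]$. Its standard deviation is therefore at least $c\Delta/R$.

**Distance:** We compare $P$ with a symmetric law $P^*$. Let $T,W,U,E$ be independent standard normal variables. Given them, let $(X_1,X_5)$ be standard bivariate normal with correlation $r(U)$. Set
$$X_3=b(T+W+TW/R)+E,$$
$$X_2=T+\sin X_1,\qquad X_4=U+\sin X_3,\qquad X_6=W+\sin X_5.$$
This law is invariant under exchanging $(X_1,X_2)$ and $(X_5,X_6)$.

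The change of variables from $(X_1,T,X_3,U,X_5,W)$ to $X$ has Jacobian one. Write $y=x_3-bt$. For $|t|\le R$, the density of $P^*$ is
$$\varphi(x_1)\,\varphi(t)\,\varphi(u)\,\mathcal N\big(x_5;r(u)x_1,1-r(u)^2\big)\,\varphi(w)\,\varphi\big(y-r(t)w\big).$$
Gaussian conditioning gives
$$\varphi(w)\,\varphi(y-rw)=\mathcal N(y;0,1+r^2)\;\mathcal N\Big(w;\frac{ry}{1+r^2},\frac1{1+r^2}\Big).$$
So the densities of $P$ and $P^*$ agree wherever $|t|,|x_1|,|y|\le R$. Under $P$, this event fails with probability at most $4e^{-R^2/2}+2e^{-R^2/4}$. Hence $\mathrm{TV}(P,P^*)\le6e^{-R^2/4}$. By symmetry, the same bound holds for $P'$. ∎

### Proof of the lower bound in Theorem 3

Suppose that $P$ and $P'$ have $\ell$ variables and no common causal order. Take $m=\lfloor N/\ell\rfloor$ independent blocks, each following $P$ or $P'$ according to an independent fair coin. Let the remaining variables be isolated and standard normal. A causal order reveals all the coins.

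Put $\kappa=1-\mathrm{TV}(P^{\otimes M},P'^{\otimes M})$. The posterior factorizes over blocks, so no estimator succeeds with probability above $(1-\kappa/2)^m$. Success with probability $2/3$ therefore requires
$$m\kappa\le2\log(3/2)<5/6.\tag{7}$$

First let $\beta\le c\Delta$. Use Theorem 2 with $R$ a small constant multiple of $\Delta/\beta$, so that the margin is at least $\beta$ and $\varepsilon=12e^{-R^2/4}\le1/2$. Coupling the observations one at a time gives $\kappa\ge(1-\varepsilon)^M\ge e^{-2\varepsilon M}$. By (7),
$$M\ge\frac{\log(1.2\lfloor N/6\rfloor)}{2\varepsilon}\ge e^{c\Delta^2/\beta^2}\log N.\tag{8}$$

Next, for any $\Delta\ge0$, use $X_1=E_1$, $X_2=\theta\sin X_1+E_2$ and its mirror image, with $\theta=C\beta$. Both have margin at least $\beta$. Their Kullback–Leibler divergence is
$$\tfrac{\theta^2}2\,\mathbb E[\sin^2X_1+\sin^2X_2]-\theta\,\mathbb E[X_1(\sin X_2-\sin E_2)]\le2\theta^2.$$
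The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (see Tsybakov 2009) gives $\kappa\ge\frac12e^{-2M\theta^2}$. By (7), for small $\beta$,
$$M\ge\frac{\log(0.6\lfloor N/2\rfloor)}{2\theta^2}\ge\beta^{-1}\log N.\tag{9}$$

If $\beta\le c\Delta$, take the geometric mean of (8) and (9). Otherwise $\Delta/\beta\le C$, and (9) suffices. ∎

## C. Analysis of the two-phase algorithm

We prove Theorem 4. With $\delta=1/3$, it gives the upper bound in Theorem 3. Write $h=1/k$, and let $\Gamma,\Theta$ be the population versions of the statistics.

**Sampling error:** There are at most $N^{2L+1}$ histograms, each with at most $(3k^2)^{2L+1}$ cells. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, each has $\ell^1$ error at most $h$. Every statistic is then within $2h$ of its population value. We work on this event. Rounding each Gaussian probability in the linear programs to accuracy $h/|\mathcal I|$ adds at most $h$.

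**Discretization:** By Markov's inequality, the unbounded cells of each histogram have total probability at most $Ch$. Let $p,q$ be densities on $\mathbb R$ or $\mathbb R^2$ that are Lipschitz within each bounded cell. Suppose their gradients have total $L^1$ norm at most $C$ over those cells. Replacing each density by its cell averages and using the Poincaré inequality gives
$$\|p-q\|_1\le\sum_{\text{cells }a}|p(a)-q(a)|+2p(\text{unbounded cells})+Ch,\tag{10}$$
where $p(a)$ denotes the mass of $a$.

**Sinks score low:** Suppose that the current set $S$ is ancestral and $j$ has no child in $S$. Take $Z$ from Lemma 3(a). Jensen's inequality gives $\mathbb E|Z|\le L$. Round $Z$ to the nearest point of $\mathcal Z$, and let $\nu_a$ be the law of the rounded value given $X_D\in a$. By (F1) and Markov's inequality, $\Gamma(j,D)\le Ch$ for every $D\subseteq S\setminus\{j\}$.

**Other nodes score high:** Suppose that $j$ has a child in $S$. Take the edge $j\to n$ from Lemma 3(b), and set $D=B\cup\{n\}$. Then $|D|\le2L$. We claim that
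$$\mathbb E\,d(X_B)\le\Gamma(j,D)+Ch.\tag{11}$$

Let $\nu$ attain $\Gamma(j,D)$. For a bounded cell $a\in\mathcal I^B$, let $P_a$ be the law of $(X_j,X_n)$ given $X_B\in a$. By (F1), $\mathrm{TV}(P_x,P_a)\le Ch$ for all $x\in a$.

Define $Q_a\in\mathcal D$ as follows. Draw $Y'$ from the second marginal of $P_a$. If $Y'$ lies in $J\in\mathcal I$, draw $Z$ from $\nu_{(a,J)}$. Return $(Z+e^{-\Delta/2}G,Y')$.

Both laws meet the gradient condition of (10). The law $P_a$ is a mixture of the laws $P_x$, whose scores are bounded by $C(1+|E_j|+E_n^2)$. On each strip $\mathbb R\times J$, the density of $Q_a$ is a product of two Gaussian mixtures with variances at least $e^{-L}$, and the second factor is the same on all strips.

Apply (10) to $P_a$ and $Q_a$, and average over $a$. The cell discrepancies sum to at most $\Gamma(j,D)$, and the unbounded cells contribute at most $Ch$. This proves (11).

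**Phase I:** An ancestral set always contains a node with no child in it. So the selected node $j$ has $\Gamma(j,D)\le Ch$ for every admissible $D$. If $j$ had a child in $S$, then (11) and Lemma 2 would give
$$\beta\le\frac{C\Delta}{\sqrt{\log k}}+Ck^{-c}.$$
This contradicts the choice of $k$. Thus $j$ has no child in $S$, and $S\setminus\{j\}$ is ancestral. Induction proves that the output is a causal order.

**Phase II:** Let $D\supseteq\pi_j$ consist of predecessors of $j$. By (F1), the law of $X_j$ given a bounded cell $a\in\mathcal I^D$ is within $Ch$ of $\mathcal N(f_j(x),\sigma_j^2(x))$ for every $x\in a_{\pi_j}$. Hence $\Theta(j,\pi_j,D)\le Ch$, and $\pi_j$ passes.

If $B\not\supseteq\pi_j$, take $D=B\cup\pi_j$. Spread each optimal vector $\mu_{a_B}$ uniformly within the bounded intervals, and by any density on the remainder. This defines a kernel $\mu(X_B)$. Applying (10) in one dimension and averaging over cells gives $\alpha\le\Theta(j,B,D)+Ch$. So $B$ fails when $k\ge C/\alpha^2$. The smallest passing set is therefore $\pi_j$. ∎

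## D. Polynomial stability in special cases

We prove Proposition 1. Constants may now depend on $N$, and we may assume that $\varepsilon$ is small. Take $S$ and $j\to n$ from the proof of Theorem 1, and let $R=\gamma\sqrt{\log(1/\varepsilon)}$.

The assumptions give $|f_m(0)|\le C$ for every node $m$ in both models. On $[-R,R]^S$, the marginal densities $p_S$ and $q_S$ are therefore at least $e^{-CR^2}$ and are $CR^2$-Lipschitz. Their $L^1$ distance is at most $2\varepsilon$, so their uniform distance on the cube is at most $CR^2\varepsilon^{1/(N+1)}$.

Write $\approx$ for equality up to $C\varepsilon^c$ on this cube. Powers of $R$ can be absorbed by decreasing $c$. For small $\gamma$, we obtain $\log p_S\approx\log q_S$. The right side is quadratic in $t=x_j$.

It suffices to show that, for fixed values of the other coordinates, $f_n$ is approximately affine in $t$ and $\sigma_n$ is approximately constant. Indeed, $|X|\le C(1+|E|)$, so the complement of the cube contributes at most $C\varepsilon^c$ to the margin.

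**Constant variances:** List the nodes of $S$ that follow $j$ in a causal order of $P$ as $n_1,\dots,n_m$. Put
$$U_l=\sum_{i\le l}\sigma_{n_i}^{-2}(x_{n_i}-f_{n_i})^2.$$
Then $U_m$ is approximately quadratic in $t$. Suppose that $U_l$ is approximately a polynomial in $t$ of degree at most $e$, for all values of the other coordinates. Subtracting its values at $x_{n_l}=\pm1$ shows that the same holds for $f_{n_l}$. Hence $U_{l-1}$ is approximately a polynomial of degree at most $2e$.

By induction, $x_{n_i}-f_{n_i}\approx g_i(t)$ for polynomials $g_i$ of degree at most $2^N$, with coefficients at most $CR$. In $\sum_i\sigma_{n_i}^{-2}g_i^2$, all coefficients above degree two are approximately zero.

Now descend from $e=2^N$ to $e=2$. If the coefficients of each $g_i$ above degree $e$ are approximately zero, the coefficient of $t^{2e}$ gives $\sum_i\sigma_{n_i}^{-2}g_{i,e}^2\approx0$. So every $g_{i,e}\approx0$. Thus every $f_{n_i}$, including $f_n$, is approximately affine.

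**Two variables:** Write $f=f_n$ and $\lambda=\sigma_n^{-2}$. Evaluating $\log p_S$ at $x_n=0,\pm1$ gives polynomials $q_1,q_2,q_3$ of degree at most two with
$$\lambda\approx q_1,\qquad\lambda f\approx q_2,\qquad\lambda f^2-\log\lambda\approx q_3.$$
Their coefficients lie in a fixed compact set on which $q_1\ge c$ throughout $[-1,1]$. Near that set,
$$\Psi=\int_{-1}^1\big(q_2^2/q_1-\log q_1-q_3\big)^2\,dt$$
is a real-analytic function of the coefficients, and at our coefficients $\Psi\approx0$.

If $\Psi=0$, then $\log q_1$ is rational, so $q_1$ is constant. Then $q_2^2$ has degree at most two, so $q_2$ is affine. The Łojasiewicz inequality states that, on a compact set, the distance to the zero set of a real-analytic function is at most a constant times a positive power of its modulus (Bierstone and Milman 1988). Hence $\lambda$ is approximately constant and $f$ is approximately affine. ∎

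## E. Limitations

The rates are worst-case rates, and individual models can be much easier to learn. The exponents match only up to constants that depend on $L$. The algorithm takes $L$ and $\Delta$ as inputs, and its running time grows exponentially with $L$, so it establishes the rate rather than offering a practical method. The results assume Gaussian noise and no hidden variables. We do not determine the sharp stability rate for three, four or five variables.
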